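\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\M}{\hat{B}}
\newcommand{\Laa}{\mathcal{L}_{aa}}
\newcommand{\Lml}{\mathcal{L}_{ml}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}5}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}
\newcommand{\tower}{\mathrm{tower}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\got}{\mathsf{got}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\first}{\mathsf{first}}
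\newcommand{\acc}{\mathsf{acc}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Copy}{\mathsf{Copy}}

\begin{document}
\title{Asynchronous Announcements after Arbitrary Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous announcement logic, a formula is always valid if it is true after every executable history of sending and receiving messages. Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez axiomatized the validities for the empty history. For the set $AA^*$ of always-validities an infinitary axiomatization is known, on $\cS$ models with at least two agents. We prove that $AA^*$ is decidable and give it a finitary axiomatization, for every finite nonempty set of agents, both on all models and on $\cS$ models. Its main rule has finitely many premises, whose number depends on the conclusion.

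We also show that $AA^*$ is \Tower-complete in all these cases but one: for a single agent on $\cS$ models it is elementary.
\end{abstract}

\section{Introduction}

Which principles of belief and communication can we rely on if we do not know what has been communicated so far? In public announcement logic \cite{plaza} this question needs no separate treatment, because an updated model is just another model. The situation changes when messages are sent at one moment and received at another. The agents may then be at different points in the stream of messages, and each is uncertain about the position of the others.

Dynamic epistemic logics that separate sending from receiving were proposed by Knight, Maubert and Schwarzentruber \cite{kms} and by Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez \cite{bdf}. The \emph{asynchronous announcement logic} of \cite{bdf} interprets a formula at a state together with a history. It has two sets of validities: $AA$, for the empty history, and $AA^*$, for all executable histories. The main theorem of \cite{bdf} is a complete axiomatization of $AA$ by reduction to modal logic, which also makes $AA$ decidable. It is shown there that $AA^*$ admits no such elimination of the dynamic modalities. Balbiani, van Ditmarsch and Lerouvillois \cite{bdl} later axiomatized $AA^*$ on $\cS$ models. Their system is infinitary and does not cover the single-agent case. To our knowledge, it has remained open whether $AA^*$ is decidable, or even recursively enumerable.

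An example shows where the difficulty lies. Suppose that $p$, $\top$ and $q$ have been announced, in this order, and that Anne has received all three messages. For all she knows, Bill has received any number of them. What she believes about Bill therefore depends on his beliefs at four different stages. If the second message had been ``Bill has nothing left to read,'' she could have excluded the earliest stage. So a single belief modality can inspect arbitrarily much of the past, and the announcements control how much. There is no evident bound on the length of the histories that matter for a formula, nor on the complexity of the messages in them.

We obtain the following results, for any fixed finite nonempty set of agents, both on the class $\cK$ of all models and on the class $\cS$.
\begin{enumerate}
\item A formula is always valid iff it holds after each member of a finite, computable set of \emph{generic} histories (Theorem~\ref{thm.bounded}). Hence $AA^*$ is decidable and has the finite model property (Corollary~\ref{cor.dec}).
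\item $AA^*$ has a sound and complete finitary axiomatization (Theorem~\ref{thm.ax}). By finitary we mean that derivations are finite and that their correctness is decidable. One rule has a number of premises that depends on its conclusion.
\item $AA^*$ is \Tower-complete, except for a single agent on $\cS$, where it is elementary (Theorem~\ref{thm.tower}). Outside that case, the length of the histories in the first result has no elementary bound (Corollary~\ref{cor.long}).
\end{enumerate}
The main step is to split each state into copies, in such a way that the effect of the whole history on a copy is described by one number for each agent and one further number. The past of a state then becomes a word over a finite alphabet, and finite automata apply.

Sections~\ref{sec.syntax} and~\ref{sec.semantics} recall the logic and introduce generic histories. Section~\ref{sec.ax} proves decidability and completeness, and Section~\ref{sec.complexity} proves the lower bound. Section~\ref{sec.comparison} relates the results and methods to earlier work. The Appendix contains a counting construction used in the lower bound.

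\section{Syntax}\label{sec.syntax}

We fix a countably infinite set $P$ of atoms and a finite nonempty set $A$ of agents. The language, the histories and the view relation are those of \cite{bdf}.

\begin{definition}[Language]
With $p\in P$ and $a\in A$, the language $\Laa$ is given by
\[ \phi ::= p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid B_a\phi\mid[\phi]\phi\mid[a]\phi. \]
Its fragment without the last two constructs is $\Lml$. The duals of $B_a$, $[\phi]$ and $[a]$ are $\M_a$, $\dia{\phi}$ and $\dia{a}$.
\end{definition}

The modality $[\phi]$ sends $\phi$, and $[a]$ lets $a$ receive her next message. The \emph{size} $\size{\phi}$ counts $1$ for each occurrence of an atom, $\bot$, $\neg$, $\vee$, $B_a$ or $[a]$, and $2$ for each announcement operator. The \emph{degree} $\deg\phi$ is the nesting depth of belief modalities, where $\deg[a]\phi=\deg\phi$ and $\deg[\psi]\phi=\deg\psi+\deg\phi$. For a sequence of formulas $\tau=\psi_1\dots\psi_k$ we put
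\[ |\tau|=k,\qquad \tau_{\le i}=\psi_1\dots\psi_i,\qquad \size{\tau}=\sum_i(\size{\psi_i}+1),\qquad \deg\tau=\sum_i\deg\psi_i. \]

\begin{definition}[History and view relation]
For a word $\alpha$ over $A\cup\Laa$, let $|\alpha|_a$ count its letters $a$ and let $|\alpha|_!$ count its formula letters, called its \emph{announcements}. The word is a \emph{history} if $|\beta|_a\le|\beta|_!$ for each prefix $\beta$ and each agent $a$. For histories, $\alpha\triangleright_a\beta$ means that $|\beta|_a=|\alpha|_a$ and that the sequence of announcements of $\beta$ consists of the first $|\alpha|_a$ announcements of $\alpha$.
\end{definition}

The empty history is $\epsilon$, and $[\alpha]$ is the string of modalities corresponding to $\alpha$. The \emph{cut} of $\alpha$ is the vector $(|\alpha|_a)_{a\in A}$. The cuts of the histories with a given sequence of $n$ announcements form the set $C_n=\{0,\dots,n\}^A$, which we order coordinatewise. We write $c+1_a$ for $c$ with its $a$-coordinate increased by one, and $c\wedge j$ for the vector $(\min(c_a,j))_{a\in A}$.

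\section{Semantics}\label{sec.semantics}

\subsection{Semantics of asynchronous announcement logic}

A model $M=(W,R,V)$ is a Kripke model with a relation $R_a$ for each agent. The class of all models is $\cK$, and $\cS$ is the class of models in which every $R_a$ is an equivalence relation. Throughout, $\cM$ is one of these two classes.

\begin{definition}[Semantics \cite{bdf}]
Agreement $\bowtie$ and satisfaction $\models$ are defined together, by the usual Boolean clauses and
\[\begin{array}{lcl}
s\bowtie\epsilon && \text{always}\\
s\bowtie\alpha a &\text{iff}& s\bowtie\alpha\text{ and }|\alpha|_a<|\alpha|_!\\
s\bowtie\alpha\psi &\text{iff}& s\bowtie\alpha\text{ and }s,\alpha\models\psi\\
s,\alpha\models p &\text{iff}& s\in V(p)\\
s,\alpha\models B_a\phi &\text{iff}& t,\beta\models\phi\text{ whenever }sR_at,\ \alpha\triangleright_a\beta\text{ and }t\bowtie\beta\\
s,\alpha\models[\psi]\phi &\text{iff}& s,\alpha\not\models\psi\text{ or }s,\alpha\psi\models\phi\\
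s,\alpha\models[a]\phi &\text{iff}& |\alpha|_a=|\alpha|_!\text{ or }s,\alpha a\models\phi.
\end{array}\]
A formula is \emph{$\epsilon$-valid} on $\cM$ if it holds at every pair $(s,\epsilon)$ in every model in $\cM$. It is \emph{$*$-valid}, or \emph{always valid}, on $\cM$ if it holds at every pair $(s,\alpha)$ with $s\bowtie\alpha$ in every model in $\cM$. The set of these formulas is $AA^*_{\cM}$. A formula is \emph{$*$-satisfiable} if its negation is not $*$-valid.
\end{definition}

It is proved in \cite{bdf} that this recursion is well founded, and that $s,\epsilon\models[\alpha]\phi$ iff $s\bowtie\alpha$ implies $s,\alpha\models\phi$. We also use the reduction on which their completeness theorem rests.

\begin{theorem}[\cite{bdf}]\label{thm.tr}
From a history $\alpha$ and a formula $\phi$ one can compute $tr(\alpha,\phi)\in\Lml$ such that, in every model, $s,\epsilon\models[\alpha]\phi$ iff $s,\epsilon\models tr(\alpha,\phi)$. For formulas of $\Lml$, truth at $(s,\epsilon)$ is ordinary Kripke truth at $s$.
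\end{theorem}

\subsection{Results for cuts}

The first lemma is a variant of an observation in \cite{bdf}.

\begin{lemma}
If $\alpha$ and $\beta$ have the same sequence of announcements and the same cut, then $s,\alpha\models\phi$ iff $s,\beta\models\phi$.
\end{lemma}
\begin{proof}
By induction on $\phi$. For $B_a$, the two histories have the same $\triangleright_a$-successors. For $[a]$ and $[\psi]$, appending the same letter to both histories preserves the hypothesis.
\end{proof}

We may therefore write $s,\sigma,c\models\phi$, where $\sigma$ is a sequence of formulas and $c\in C_{|\sigma|}$. Let $E(s,\sigma)$ be the set of cuts of the histories that have announcements $\sigma$ and agree with $s$. A history with announcements $\sigma\psi$ consists of a history with announcements $\sigma$, then $\psi$, then some receptions. Hence $E(s,\epsilon)=C_0$ and
\begin{equation}\label{eq.E}
E(s,\sigma\psi)=\{d\in C_{|\sigma|+1}\mid \text{there is }c\in E(s,\sigma)\text{ with }c\le d\text{ and }s,\sigma,c\models\psi\}.
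\end{equation}
In particular, $E(s,\sigma)$ is upward closed in $C_{|\sigma|}$. With $j=c_a$, the clause for belief becomes
\begin{equation}\label{eq.B}
s,\sigma,c\models B_a\phi\quad\text{iff}\quad t,\sigma_{\le j},d\models\phi\text{ whenever }sR_at,\ d\in E(t,\sigma_{\le j})\text{ and }d_a=j.
\end{equation}
For a cut $c$ and $j\ge0$, define
\[ U_j(c)=\{d\in C_j\mid d\ge c\wedge(j-1)\}. \]
Note that $U_0(c)=C_0$, and that $c\in U_j(c)$ if $c\in C_j$.

\begin{lemma}\label{lem.down}
If $c\in E(s,\sigma)$ and $j\le|\sigma|$, then $U_j(c)\subseteq E(s,\sigma_{\le j})$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Otherwise take a history witnessing $c\in E(s,\sigma)$. Its prefix ending with the $j$-th announcement agrees with $s$ and has a cut that is at most $c\wedge(j-1)$. The claim follows by upward closure.
\end{proof}

\subsection{Generic histories}

Given a formula $\phi$, we choose in a fixed computable way distinct atoms $\live_j$ and $\got_{a,j}$, for $j\ge1$ and $a\in A$, that do not occur in $\phi$. We call them \emph{reserved}. The same atoms are reserved for $\phi$ and for $\neg\phi$.

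\begin{definition}[Generic history]
Let $[a]^k$ stand for $k$ copies of $[a]$. For $j\ge1$ put
\[ g_j=\live_j\wedge\bigwedge_{a\in A}\ \bigwedge_{1\le i<j}(\got_{a,i}\imp[a]^{j-i}\bot), \]
and let $\Gamma_n=g_1\dots g_n$. For $c\in C_n$, the \emph{generic history} $\gamma_{n,c}$ is $g_1w_1\dots g_nw_n$, where $w_j$ lists, in a fixed order, the agents $a$ with $c_a\ge j$. Its cut is $c$.
\end{definition}

\begin{definition}[Timed model]
A model is \emph{$n$-timed} if every state $s$ has a \emph{timer} $(m,c)$, with $m\le n$ and $c\in C_m$, such that for $1\le j\le n$ the atom $\live_j$ is true at $s$ iff $j\le m$, and $\got_{a,j}$ is true at $s$ iff $j\le c_a$.
\end{definition}

Any assignment of timers to states is realized by a valuation of the reserved atoms.

\begin{lemma}\label{lem.timed}
Let $s$ have timer $(m,c)$ in an $n$-timed model. Then $E(s,\Gamma_j)=U_j(c)$ for $j\le m$, and $E(s,\Gamma_j)=\emptyset$ for $m<j\le n$. Moreover, $s\bowtie\gamma_{m,c}$.
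\end{lemma}
\begin{proof}
We have $s,\Gamma_{j-1},d\models[a]^{j-i}\bot$ iff $d_a\ge i$. So $s,\Gamma_{j-1},d\models g_j$ iff $j\le m$ and $d\ge c\wedge(j-1)$. Since $c\wedge(j-1)\in U_{j-1}(c)$, the description of $E(s,\Gamma_j)$ follows from \eqref{eq.E} by induction on $j$. In $\gamma_{m,c}$ the formula $g_j$ is sent at the cut $c\wedge(j-1)$, where it is true.
\end{proof}

\begin{proposition}[Generic histories suffice]\label{prop.generic}
Let $M\in\cM$, let $s\bowtie\alpha$ and $s,\alpha\models\phi$ in $M$, and let $\alpha$ have $n$ announcements and cut $c$. Then some $n$-timed model in $\cM$ has a state $s'$ with timer $(n,c)$ such that $s',\gamma_{n,c}\models\phi$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the sequence of announcements of $\alpha$. The states of the new model $M'$ are the triples $(t,m,d)$ with $t\in W$, $m\le n$ and $d\in E(t,\sigma_{\le m})$. Such a triple is a \emph{copy} of $t$. It has timer $(m,d)$ and the same unreserved atoms as $t$. A copy of $t$ is $a$-related to a copy of $u$ iff $tR_au$. Every state has a copy, with $m=0$, and $M'\in\cM$.

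We prove two statements, for all $j\le n$, all $t\in W$, and all sequences $\tau$ and formulas $\chi$ without reserved atoms.
\begin{itemize}
\item[(a)] $E(t,\sigma_{\le j}\tau)$ is the union of the sets $E(t',\Gamma_j\tau)$ over the copies $t'$ of $t$.
\item[(b)] For every copy $t'$ of $t$ and every $d\in C_{j+|\tau|}$: \ $t,\sigma_{\le j}\tau,d\models\chi$ iff $t',\Gamma_j\tau,d\models\chi$.
\end{itemize}
We use simultaneous induction, giving (a) the weight $\size{\tau}$ and (b) the weight $\size{\tau}+\size{\chi}$.

Consider (a) for $\tau=\epsilon$. The union is included in $E(t,\sigma_{\le j})$ by Lemmas~\ref{lem.down} and~\ref{lem.timed}. Conversely, if $d\in E(t,\sigma_{\le j})$, then $t'=(t,j,d)$ is a copy and $d\in U_j(d)=E(t',\Gamma_j)$. Statement (a) for $\tau\psi$ follows by \eqref{eq.E} from (a) for $\tau$ and (b) for $(\tau,\psi)$.

In (b), the atomic, Boolean and reception cases are immediate. The case $[\psi]\eta$ uses (b) for $(\tau,\psi)$ and for $(\tau\psi,\eta)$, both of smaller weight. For $B_a\eta$, put $(i,\rho)=(d_a,\epsilon)$ if $d_a\le j$, and $(i,\rho)=(j,\tau_{\le d_a-j})$ otherwise. The first $d_a$ announcements on the two sides are $\sigma_{\le i}\rho$ and $\Gamma_i\rho$. By (a) for $\rho$, the pairs of a state and a cut over which \eqref{eq.B} quantifies in $M$ are exactly the projections of the pairs over which it quantifies in $M'$. Now apply (b) for $(\rho,\eta)$.

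Finally, take $s'=(s,n,c)$ and use (b) with $j=n$, $\tau=\epsilon$ and $\chi=\phi$.
\end{proof}

\section{Axiomatization}\label{sec.ax}

Proposition~\ref{prop.generic} fixes the content of the announcements. We now bound their number, and then derive the axiomatization.

\subsection{Labels}

Fix $\phi$ and $n$. Let $Cl$ be the set of pairs $(\tau,\chi)$ such that $\tau$ is a sequence of subformulas of $\phi$, $\chi$ is a subformula of $\phi$, and $\size{\tau}+\size{\chi}\le\size{\phi}$. The number of these pairs is at most exponential in a polynomial in $\size{\phi}$. The degree of $(\tau,\chi)$ is $\deg\tau+\deg\chi$. An \emph{$a$-question} is a member of $Cl$ of the form $(\tau,B_a\chi)$, and $Q$ is the set of all questions.

\begin{definition}[Label]
A \emph{label} is a tuple $\ell=(v,m,c,(X_q)_{q\in Q})$, where $v$ is a set of atoms of $\phi$, $m\le n$, $c\in C_m$, and $X_q\subseteq\{0,\dots,n\}$. We call $(m,c)$ its timer and also write $X_q(\ell)$ for $X_q$.

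A state $s$ of an $n$-timed model has the label $\ell(s)$ that consists of the atoms of $\phi$ true at $s$, the timer of $s$, and the sets
\[ X_{(\tau,B_a\chi)}=\{j\le n\mid s,\Gamma_j\tau,d\not\models B_a\chi\text{ for the cuts }d\text{ with }d_a=j+|\tau|\}. \]
By \eqref{eq.B}, the choice of $d$ does not matter.
\end{definition}

Formulas can be evaluated on a label alone. For $(\tau,\chi)\in Cl$, $j\le n$ and $d\in C_{j+|\tau|}$, define $\ell,j,\tau,d\Vdash\chi$ by the Boolean clauses and
\[\begin{array}{lcl}
\ell,j,\tau,d\Vdash p &\text{iff}& p\in v\\
\ell,j,\tau,d\Vdash[a]\eta &\text{iff}& d_a=j+|\tau|\text{ or }\ell,j,\tau,d+1_a\Vdash\eta\\
\ell,j,\tau,d\Vdash[\psi]\eta &\text{iff}& \ell,j,\tau,d\nVdash\psi\text{ or }\ell,j,\tau\psi,d\Vdash\eta\\
\ell,j,\tau,d\Vdash B_a\eta &\text{iff}& d_a\le j\text{ and }d_a\notin X_{(\epsilon,B_a\eta)},\text{ or}\\
&& d_a=j+i\text{ and }j\notin X_{(\tau_{\le i},B_a\eta)}\text{ for some }1\le i\le|\tau|.
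\end{array}\]
All pairs on the right belong to $Cl$. Induction on $\chi$ shows that this relation depends only on $v$ and on the sets $X_q$ with $\deg q\le\deg(\tau,\chi)$. Using \eqref{eq.B}, it also shows that
\begin{equation}\label{eq.local}
s,\Gamma_j\tau,d\models\chi\quad\text{iff}\quad\ell(s),j,\tau,d\Vdash\chi.
\end{equation}

The set $X_q$ records the stages at which a belief needs a counterexample. We next describe the stages at which a label supplies one. Let $q=(\tau,B_a\chi)$ with $\tau=\psi_1\dots\psi_k$. Define $Y_q(\ell)$ as the set of $j\le m$ for which there are cuts $d^0\le\dots\le d^k$, with $d^i\in C_{j+i}$, such that
\[ d^0\in U_j(c),\qquad \ell,j,\tau_{\le i},d^i\Vdash\psi_{i+1}\ \ (i<k),\qquad d^k_a=j+k,\qquad \ell,j,\tau,d^k\nVdash\chi. \]
This set depends only on $v$, the timer, and the sets $X_{q'}$ with $\deg q'<\deg q$. By Lemma~\ref{lem.timed} and \eqref{eq.E}--\eqref{eq.local}, for every $a$-question $q$ and every state $s$ of an $n$-timed model,
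\begin{equation}\label{eq.union}
X_q(\ell(s))=\bigcup_{t\,:\,sR_at}Y_q(\ell(t)).
\end{equation}

\begin{definition}[Good labels]
We define a set $G_0$ of labels and relations $\leadsto_a$ between labels.
\begin{itemize}
\item For $\cK$, every label is in $G_0$, and $\ell\leadsto_a\ell'$ iff $Y_q(\ell')\subseteq X_q(\ell)$ for all $a$-questions $q$.
\item For $\cS$, $\ell\in G_0$ iff $Y_q(\ell)\subseteq X_q(\ell)$ for all $q\in Q$, and $\ell\leadsto_a\ell'$ iff $X_q(\ell')=X_q(\ell)$ for all $a$-questions $q$.
\end{itemize}
In both cases, $\ell\in G_{k+1}$ iff $\ell\in G_0$ and, for each agent $a$, each $a$-question $q$ and each $j\in X_q(\ell)$, there is $\ell'\in G_k$ with $\ell\leadsto_a\ell'$ and $j\in Y_q(\ell')$.
\end{definition}

\begin{proposition}\label{prop.labels}
For $c\in C_n$, the following conditions are equivalent.
\begin{enumerate}
\item In some model in $\cM$, we have $s\bowtie\alpha$ and $s,\alpha\models\phi$ for a state $s$ and a history $\alpha$ with $n$ announcements and cut $c$.
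\item Some $\ell\in G_{\deg\phi}$ has timer $(n,c)$ and satisfies $\ell,n,\epsilon,c\Vdash\phi$.
\item In some finite model in $\cM$, we have $s\bowtie\gamma_{n,c}$ and $s,\gamma_{n,c}\models\phi$ for a state $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1\Rightarrow2)$. Take the timed model and the state $s'$ of Proposition~\ref{prop.generic}. By \eqref{eq.union}, the labels of its states lie in $G_0$, and $tR_au$ implies $\ell(t)\leadsto_a\ell(u)$. By \eqref{eq.union} and induction on $k$, these labels lie in every $G_k$. By \eqref{eq.local}, $\ell(s')$ is as required.

$(2\Rightarrow3)$. We build a finite tree. Each node $x$ has a rank $k$ and an assigned label $\ell_x\in G_k$. The root has rank $\deg\phi$ and label $\ell$. Let $x$ have rank $k+1$. For each $a$, each $a$-question $q$ and each $j\in X_q(\ell_x)$, give $x$ an $a$-child $y$ of rank $k$ with $\ell_x\leadsto_a\ell_y$ and $j\in Y_q(\ell_y)$. For $\cS$ we make one exception: an $a$-child gets no $a$-children.

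For $\cK$, let $R_a$ be the $a$-child relation. For $\cS$, let it be the equivalence relation generated by that relation. Give $x$ the atoms and the timer of $\ell_x$. The result is a finite $n$-timed model in $\cM$. We claim that
\[ X_q(\ell(x))=X_q(\ell_x)\quad\text{whenever $x$ has rank at least $\deg q$.} \]
We use induction on $\deg q$. Let $q$ be an $a$-question and let $x$ have rank at least $\deg q\ge1$. Every $R_a$-successor $y$ of $x$ has rank at least $\deg q-1$, so $Y_q(\ell(y))=Y_q(\ell_y)$ by the induction hypothesis. In view of \eqref{eq.union}, we must show that $X_q(\ell_x)$ is the union of these sets $Y_q(\ell_y)$.

For $\cK$ this holds by the choice of the children. For $\cS$, let $z$ be the parent of $x$ if $x$ is an $a$-child, and let $z=x$ otherwise. The $a$-class of $x$ consists of $z$ and its $a$-children. Every member $y$ of this class satisfies $Y_q(\ell_y)\subseteq X_q(\ell_y)=X_q(\ell_z)=X_q(\ell_x)$, and the sets $Y_q(\ell_y)$ of the $a$-children of $z$ cover $X_q(\ell_z)$. This proves the claim.

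By the claim and \eqref{eq.local}, the root satisfies $\phi$ at $(\Gamma_n,c)$. By Lemma~\ref{lem.timed} it agrees with $\gamma_{n,c}$.

$(3\Rightarrow1)$. This is trivial.
\end{proof}

\subsection{Bounded histories and decidability}

Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. We use WS1S, the monadic second-order logic of $(\mathbb N,<,0,+1)$ in which set variables range over finite sets. By the theorem of B\"uchi and Elgot \cite{buchi,elgot}, the satisfying assignments of a formula, written as words with numbers as positions, are recognized by a finite automaton. The construction uses products and complements for the connectives, and a projection and a subset construction for each block of like quantifiers. So for a formula of length $L$ whose blocks are nested at most $h$ deep, it takes time $\exp_{O(h+1)}(L)$. If such a formula defines a nonempty set of numbers, the same bound holds for the least of them.

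\begin{lemma}\label{lem.ws1s}
From $\phi$ one can compute, in time $2^{\size{\phi}^{O(1)}}$, a WS1S formula $\Theta_\phi(n)$ that holds iff the conditions of Proposition~\ref{prop.labels} hold for some $c\in C_n$. Its quantifier blocks are nested $O(\deg\phi+1)$ deep. For a single agent on $\cS$, they can be taken to be nested to a constant depth.
\end{lemma}
\begin{proof}
Represent a label by number variables for $m$ and the $c_a$, set variables for the $X_q$, and one number variable for each atom of $\phi$, which is zero iff the atom is in $v$. This list of variables does not depend on $n$. Being a label is expressed with one quantifier block.

For fixed $(\tau,\chi)$, unfolding the definition of $\ell,j,\tau,d\Vdash\chi$ gives a quantifier-free formula of polynomial length, whose terms are variables plus constants. The conditions $d\in C_{j+i}$, for fixed $i$, and $d\in U_j(c)$ are also quantifier-free. Hence $j\in Y_q(\ell)$ needs one block, and $\ell\in G_0$ and $\ell\leadsto_a\ell'$ need at most two nested blocks. The formula for $G_{k+1}$ uses one copy of the formula for $G_k$ for each question, under two more blocks, for $j$ and for $\ell'$. A final existential block expresses condition~2. The bounds follow.

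For a single agent on $\cS$, suppose that $\ell\in G_1$, $\ell'\in G_0$ and $\ell\leadsto_a\ell'$. Then $\ell$ and $\ell'$ have the same sets $X_q$ and the same $\leadsto_a$-successors, so $\ell'\in G_1$. Hence $G_k=G_1$ for all $k\ge1$, and we may use $G_{\min(\deg\phi,1)}$ in condition~2.
\end{proof}

\begin{theorem}[Bounded histories]\label{thm.bounded}
There is a constant $\kappa$, depending only on $A$, with the following property. Put $N(\phi)=\exp_{\kappa(\deg\phi+1)}(\size{\phi})$. Then $\phi$ is $*$-valid on $\cM$ iff $[\gamma_{n,c}]\phi$ is $\epsilon$-valid on $\cM$ for all $n\le N(\phi)$ and all $c\in C_n$.
\end{theorem}
\begin{proof}
The direction from left to right is immediate. If $\phi$ is not $*$-valid, then $\Theta_{\neg\phi}$ defines a nonempty set. By Lemma~\ref{lem.ws1s}, its least element $n$ is at most $N(\phi)$, for a suitable $\kappa$. By condition~3 of Proposition~\ref{prop.labels}, some $[\gamma_{n,c}]\phi$ is not $\epsilon$-valid.
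\end{proof}

\begin{corollary}\label{cor.dec}
$AA^*_{\cK}$ and $AA^*_{\cS}$ have the finite model property and are decidable in time $\exp_{O(\deg\phi+1)}(\size{\phi})$. For a single agent, $AA^*_{\cS}$ is decidable in elementary time.
\end{corollary}
\begin{proof}
Finite models are provided by Proposition~\ref{prop.labels}. For the rest, test the automaton for $\Theta_{\neg\phi}$ for emptiness.
\end{proof}

\subsection{Axiomatization of AA$^*$}

On $\cS$ the formula $B_a\phi\imp\phi$ is $\epsilon$-valid but in general not $*$-valid \cite{bdf}. We therefore guard it by a formula that is true at the empty history, a device taken from \cite{bdl}. For $\cK$ let $\init=\top$, and for $\cS$ let
\[ \init=\bigwedge_{a\in A}[a]\bot\wedge\bigwedge_{a,b\in A}B_a[b]\bot. \]
With a single agent this formula is also true after some nonempty histories. That does no harm, because our rule only places formulas of $\Lml$ under the guard.

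\begin{definition}[Axiomatization $\mathbf{FA}_{\cM}$]
The system $\mathbf{FA}_{\cK}$ has, in the language $\Laa$, all tautologies and the following axiom and rules:
\begin{description}
\item[$(K)$] $B_a(\phi\imp\psi)\imp(B_a\phi\imp B_a\psi)$;
\item[$(MP)$] from $\phi$ and $\phi\imp\psi$ infer $\psi$;
\item[$(Nec)$] from $\phi$ infer $B_a\phi$;
\item[$(Gen)$] from $\init\imp tr(\gamma_{n,c},\phi)$, for all $n\le N(\phi)$ and $c\in C_n$, infer $\phi$.
\end{description}
The system $\mathbf{FA}_{\cS}$ has these, with its own formula $\init$, and also the axioms
\begin{description}
\item[$(I)$] $\init\imp B_a\init$;
\item[$(T)$] $\init\imp(B_a\phi\imp\phi)$;
\item[$(4)$] $B_a\phi\imp B_aB_a\phi$;
\item[$(5)$] $\neg B_a\phi\imp B_a\neg B_a\phi$.
\end{description}
\end{definition}

The premises of $(Gen)$ form a finite set that is computable from the conclusion. So derivations are finite and can be checked effectively.

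\begin{theorem}[Axiomatization $\mathbf{FA}_{\cM}$ is sound and complete]\label{thm.ax}
Let $A$ be finite and nonempty, and let $\cM$ be $\cK$ or $\cS$. A formula of $\Laa$ is derivable in $\mathbf{FA}_{\cM}$ iff it is $*$-valid on $\cM$.
\end{theorem}
\begin{proof}
\emph{Soundness.} The operator $B_a$ is the box of a relation on the pairs $(s,\alpha)$ with $s\bowtie\alpha$. This justifies the tautologies, $(K)$, $(MP)$ and $(Nec)$. If the premises of $(Gen)$ are $*$-valid, they are $\epsilon$-valid. Since $\init$ holds at every pair $(s,\epsilon)$, Theorems~\ref{thm.tr} and~\ref{thm.bounded} show that the conclusion is $*$-valid.

Now consider $\cS$. By \eqref{eq.B}, the truth of $B_a\phi$ depends only on the $a$-class of the state and on the announcements that $a$ has received. Neither changes when we pass to an $a$-accessible pair, so $(4)$ and $(5)$ are $*$-valid. Suppose that $s\bowtie\alpha$ and $s,\alpha\models\init$. Then every agent has received all announcements, so $(s,\alpha)$ is $a$-accessible from itself. This gives $(T)$.

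For $(I)$ with a single agent $a$, note that $[a]\bot$ holds at every $a$-accessible pair, and hence so does $\init$. With at least two agents, we show that $\alpha=\epsilon$. Otherwise its sequence $\sigma$ of announcements has length $n\ge1$. For any distinct agents $a,b$, Lemma~\ref{lem.down} then gives $d\in E(s,\sigma)$ with $d_a=n$ and $d_b=n-1$, which contradicts $B_a[b]\bot$. So all accessible pairs have the empty history and satisfy $\init$.

\emph{Completeness.} If $\chi\in\Lml$ is a theorem of multi-agent $\mathbf K$, respectively $\mathbf{S5}$, then $\init\imp\chi$ is derivable in $\mathbf{FA}_{\cM}$. This follows by induction on a derivation of $\chi$. The axioms and modus ponens are immediate. For necessitation, $\init\imp\chi$ yields $B_a\init\imp B_a\chi$, and we combine this with $\init\imp B_a\init$, which for $\cK$ follows from $(Nec)$.

Let $\phi$ be $*$-valid on $\cM$. By Theorem~\ref{thm.tr}, each $tr(\gamma_{n,c},\phi)$ is valid on $\cM$ in Kripke semantics. It is therefore a theorem of $\mathbf K$, respectively $\mathbf{S5}$. So all premises of $(Gen)$ are derivable, and so is $\phi$.
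\end{proof}

\section{Complexity}\label{sec.complexity}

Let $\tower(k)=\exp_k(1)$. The class \Tower{} consists of the problems decidable in time $\tower(f(n))$ for some elementary function $f$. Hardness refers to elementary many-one reductions, and a \Tower-hard problem is not elementary \cite{schmitz}. We first state a hard problem about finite sequences, and then encode it in $AA^*$.

\subsection{Specifications}

\begin{definition}[Specification]
A \emph{trace} over a finite set $F$ of variables is a nonempty finite sequence $u_0\dots u_L$ of subsets of $F$. A \emph{test} over $F$ is a Boolean combination of the symbols $\first$, $x$ and $x^-$, where $x\in F$. At position $i$ these mean, respectively, that $i=0$, that $x\in u_i$, and that $i>0$ and $x\in u_{i-1}$.

A \emph{specification} over $F$ has the form $S=\exists Z.\theta$. Here $Z$ is a finite set of variables disjoint from $F$, and $\theta$ is built by $\wedge$ and $\vee$ from tests and specifications over $F\cup Z$. The latter are the \emph{immediate parts} of $S$. An immediate part holds at position $i$ of a trace if the suffix starting at $i$ satisfies it. A trace \emph{satisfies} $S$ if it has an expansion to $F\cup Z$, called a \emph{witness}, in which $\theta$ holds at every position.
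\end{definition}

An \emph{accepting trace} of a specification over $\{\acc\}$ is a trace that satisfies it and has $\acc$ at its last position.

\begin{lemma}\label{lem.spec}\
\begin{enumerate}
\item For each $k\ge1$ there is a specification over $\{\acc\}$, of size $2^{O(k)}$ and nesting depth $O(k)$, that has accepting traces, all of them longer than $\tower(k)$.
\item For each problem in \Tower{} one can compute in elementary time, from an instance $w$, a specification over $\{\acc\}$ that has an accepting trace iff $w$ is a positive instance, and that has no accepting trace of length one.
\end{enumerate}
\end{lemma}

The proof, given in the Appendix, uses the yardstick technique of \cite{stockmeyer,svw,hv}.

\subsection{Encoding specifications}

We treat two settings together. In both, $e$ ranges over $\{a,b\}$ and $\Box_e$ is $\neg\Diamond_e\neg$.
\begin{itemize}
\item[(I)] If $|A|\ge2$, fix distinct agents $a,b$. Put $\bar a=b$, $\bar b=a$ and $\Diamond_e=\M_e$.
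\item[(II)] If $A=\{a\}$, put $b=\bar a=a$. Fix an atom $r$ and let
\[ \Diamond_a\chi=\M_a(\neg r\wedge\dia{r\imp\chi}\dia{a}\M_ar). \]
\end{itemize}
Fix a model and a sequence $\sigma$ of $n$ announcements, and let $j\le n$. In (I), a pair $(t,d)$ is an \emph{$(e,j)$-successor} of $s$ if $sR_et$, $d\in E(t,\sigma_{\le j})$ and $d_e=j$. In (II), it is one if $t\in V(r)$, $d\in E(t,\sigma_{\le j})$, and $sR_auR_at$ for some $u\notin V(r)$ with $E(u,\sigma_{\le j})\neq\emptyset$.

\begin{lemma}\label{lem.succ}\
\begin{enumerate}
\item Let $m\le n$, $c\in C_m$ and $j=c_e$. Then $s,\sigma_{\le m},c\models\Diamond_e\chi$ iff $t,\sigma_{\le j},d\models\chi$ for some $(e,j)$-successor $(t,d)$ of $s$.
\item If $(t,d)$ is an $(e,j)$-successor of $s$ and $d_{\bar e}\le i\le j$, then $s$ has an $(e,j)$-successor $(t,d')$ with $d'_{\bar e}=i$.
\item If $(t,d)$ is an $(e,j)$-successor of $s$ and $i\le j$, then $s$ has an $(e,i)$-successor $(t,d')$ with $d'_{\bar e}=i$. If $i\ge1$, it also has one with $d'_{\bar e}=i-1$.
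\end{enumerate}
\end{lemma}
\begin{proof}
In (I), item 1 is \eqref{eq.B}. In (II), the outer $\M_a$ selects a state $u$ as in the definition. There $r\imp\chi$ is true, and it is sent and received as announcement number $j+1$. The inner $\M_a$ then asks for $t\in V(r)$ with $uR_at$ and $j+1\in E(t,\sigma_{\le j}(r\imp\chi))$. By \eqref{eq.E}, the last condition says that $t,\sigma_{\le j},d\models\chi$ for some $d\in E(t,\sigma_{\le j})$.

Item 2 follows from upward closure. Item 3 follows from Lemma~\ref{lem.down}, applied to $t$ and, in (II), also to $u$.
\end{proof}

An \emph{$e$-formula} is a Boolean combination of formulas $\Diamond_e\chi$. By item 1, its truth at $(s,\sigma_{\le m},c)$ depends only on $s$ and on the \emph{level} $j=c_e$. For an $e$-formula $\eta$ we therefore write $s,j\models\eta$.

Let $S_0$ be a specification over $\{\acc\}$. We distinguish the occurrences of specifications in it. The outermost one is given the agent $a$, and the immediate parts of an occurrence with agent $e$ are given the agent $\bar e$. Take distinct new atoms $r_0$, $r_S$ for each occurrence $S$, and $p_x$ for each variable $x$. Put
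\[ x^e=\Diamond_e(p_x\wedge\dia{\bar e}\dia{\bar e}\top). \]
A trace will be read from the truth values of these formulas at decreasing levels.

Let $S=\exists Z.\theta$ be an occurrence over $F$ with agent $e$, and let $S'$ range over its immediate parts. Obtain $\theta^\circ$ from $\theta$ by replacing $\first$ by $[\bar e]\bot$, $x$ by $x^{\bar e}$, $x^-$ by $\dia{\bar e}x^{\bar e}$, and $S'$ by $\Start(S')$. Write $\Box_S\chi$ for $\Box_e(r_S\wedge[\bar e]\bot\imp\chi)$. We define three $e$-formulas by recursion:
\begin{align*}
\Start(S)&=\Diamond_e(r_S\wedge[\bar e]\bot\wedge\theta^\circ),\\
\Step(S)&=\Box_e(r_S\wedge\dia{\bar e}[\bar e]\bot\imp\theta^\circ)\wedge\Box_S\bigwedge_{S'}\Step(S'),\\
\Copy(S)&=\bigwedge_{x\in F}\big((x^e\imp\Box_Sx^{\bar e})\wedge(\neg x^e\imp\Box_S\neg x^{\bar e})\big)\wedge\Box_S\bigwedge_{S'}\Copy(S').
\end{align*}
Finally, let
\[ \Phi(S_0)=\Diamond_b(r_0\wedge\acc^a)\wedge\Box_b\Big(r_0\imp\Copy(S_0)\wedge[a]\Step(S_0)\wedge([a]\bot\imp\Start(S_0))\Big). \]
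This formula is computable in time polynomial in the size of $S_0$, and its degree is linear in the nesting depth of $S_0$. In (I) it contains no announcement modality.

\begin{lemma}\label{lem.sound}
If $\Phi(S_0)$ is true in some model after a history with $n$ announcements, then $S_0$ has an accepting trace of length at most $n+1$.
\end{lemma}
\begin{proof}
Fix the model and the announcements $\sigma$. For $i_0\le j\le n$, let $u(s,e,j,i_0)$ be the trace of length $j-i_0+1$ that has $x$ at position $j-i$ iff $s,i\models x^e$. Its set of variables will be clear from the context. We prove the following by induction on the occurrence $S=\exists Z.\theta$, over $F$ and with agent $e$.
\begin{quote}
If $s,j\models\Start(S)$, \ $s,i\models\Copy(S)$ for $i_0\le i\le j$, and $s,i\models\Step(S)$ for $i_0<i\le j$, then $u(s,e,j,i_0)$ satisfies $S$.
\end{quote}
Let $(t,d)$ be an $(e,j)$-successor of $s$ witnessing $\Start(S)$. By Lemma~\ref{lem.succ}.3, the operator $\Box_S$ reaches $t$ at every level $i\le j$. Hence the trace $u'=u(t,\bar e,j,i_0)$ over $F\cup Z$ is an expansion of $u(s,e,j,i_0)$. For the same reason, each immediate part $S'$ satisfies $t,i\models\Copy(S')$ for $i_0\le i\le j$, and $t,i\models\Step(S')$ for $i_0<i\le j$.

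Let $i_0\le i\le j$. If $i=j$, then $\theta^\circ$ holds at $(t,\sigma_{\le j},d)$, where $d_{\bar e}=j$. If $i<j$, then $s,i+1\models\Step(S)$ and Lemma~\ref{lem.succ}.3 show that $\theta^\circ$ holds at some $(t,\sigma_{\le i+1},d')$ with $d'_{\bar e}=i$. In either case, each translated test has there the value that the test has at position $j-i$ of $u'$. If $\Start(S')$ is true there, then $S'$ holds at position $j-i$ of $u'$, by the induction hypothesis. Since the parts occur positively, $\theta$ holds at that position. So $u'$ is a witness, which completes the induction.

Now let $\Phi(S_0)$ be true at a cut $c$, and put $j=c_b$. Its first conjunct gives a $(b,j)$-successor $(s,d)$ with $r_0$ true at $s$ and $s,i_0\models\acc^a$, where $i_0=d_a$. By Lemma~\ref{lem.succ}.2, the second conjunct gives the hypotheses above for $S_0$. Thus $u(s,a,j,i_0)$ is an accepting trace.
\end{proof}

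\begin{lemma}\label{lem.complete}
If $S_0$ has an accepting trace of length at least two, then $\Phi(S_0)$ is $*$-satisfiable, on $\cS$ in setting \textup{(I)} and on $\cK$ in setting \textup{(II)}.
\end{lemma}
\begin{proof}
Let $u_0\dots u_L$ be the trace and put $n=L+2\ge3$. We build an $n$-timed model and use the announcements $\sigma=\Gamma_n$. In timers, a number stands for the corresponding constant cut.

\emph{The tree.} Some nodes are \emph{carriers}. A carrier has a \emph{top level} $j\ge2$, an outgoing agent, and a trace whose positions correspond to the levels $j,j-1,\dots,2$.

The root has timer $(n,n)$ and a single $b$-child $s_0$, with atom $r_0$ and timer $(n,2)$. The node $s_0$ is a carrier with top level $n$, outgoing agent $a$ and trace $u_0\dots u_L$. Every other carrier is an \emph{$S$-node} for an occurrence $S$. If $S$ has agent $e$, an $S$-node with top level $j$ has atom $r_S$, timer $(j,j)$ and outgoing agent $\bar e$, and its trace is a witness for $S$. A carrier has the following children, all for its outgoing agent.
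\begin{itemize}
\item For each variable $x$ and each level $i$ at which its trace has $x$, it has a leaf with atom $p_x$ and timer $(i,i-2)$.
\item The node $s_0$ has an $S_0$-node with top level $n$, whose trace expands $u_0\dots u_L$.
\item An $S$-node has, for each immediate part $S'$ and each level $i$ at which $S'$ holds in its trace, an $S'$-node with top level $i$, whose trace expands the corresponding suffix.
\end{itemize}
The atoms $r_0$, $r_S$ and $p_x$ are true only where stated. The tree is finite.

In (I), let the relation of each agent be the equivalence relation generated by her edges. Since the agents alternate, the class of a carrier for its outgoing agent consists of the carrier and its children. The same holds for the $b$-class of the root. In (II), make $r$ true at all nodes, subdivide every edge by a new state with timer $(n,n)$ at which $r$ is false, and let $R_a$ consist of the resulting directed edges. Every $\Diamond_e$ and $\Box_e$ evaluated below is guarded by an atom that is false at the node of evaluation. So in both settings it ranges only over children.

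\emph{The variables.} By Lemma~\ref{lem.timed}, a leaf with timer $(i',i'-2)$ has a cut $d$ at level $i$ with $d_{\bar e}\le i-2$ iff $i\le i'$ and $\min(i'-2,i-1)\le i-2$, that is, iff $i=i'$. In (I) this cut can be chosen with $d_e=i$. Hence, for a carrier $t$ with outgoing agent $e$,
\begin{equation}\label{eq.bits}
t,i\models x^e\quad\text{iff}\quad\text{the trace of $t$ has $x$ at level $i$.}
\end{equation}

\emph{The specifications.} Let $t$ be a carrier with top level $j$. Let $S=\exists Z.\theta$ be $S_0$ if $t=s_0$, and an immediate part of the specification of $t$ otherwise. Let $e$ be the agent of $S$. We show by induction on $S$:
\begin{itemize}
\item[(a)] $t,i\models\Start(S)$ if some child of $t$ is an $S$-node with top level $i$;
\item[(b)] $t,i\models\Copy(S)$ for $2\le i\le j$;
\item[(c)] $t,i\models\Step(S)$ for $3\le i\le j$.
\end{itemize}
By Lemma~\ref{lem.timed}, a child $t'$ that is an $S$-node occurs in an $(e,i)$-successor of $t$ iff its top level is at least $i$. Its trace then agrees with that of $t$ at level $i$ on the variables of the latter. Together with \eqref{eq.bits} and the induction hypothesis at $t'$, this gives (b) and the second conjunct of (c).

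For (a) we need $\theta^\circ$ at $(t',\Gamma_i,d)$, where $i$ is the top level of $t'$ and $d_{\bar e}=i$. For the first conjunct of (c) we need it where $i\ge3$ is at most the top level of $t'$ and $d_{\bar e}=i-1$. In both cases $d_{\bar e}$ is a level of the trace of $t'$, so $\theta$ holds at the corresponding position. By \eqref{eq.bits}, the translated tests have the values that the tests have at this position. If a part $S'$ holds at this position, then $\Start(S')$ is true, by the construction and the induction hypothesis (a). By positivity, $\theta^\circ$ is true.

Finally, $E(s_0,\Gamma_n)$ consists of the cuts with all coordinates between $2$ and $n$, and $s_0,2\models\acc^a$. By (a)--(c), the root satisfies $\Phi(S_0)$ after the generic history with constant cut $n$. By Lemma~\ref{lem.timed} it agrees with this history.
\end{proof}

\subsection{Complexity of AA$^*$}

\begin{theorem}[Complexity]\label{thm.tower}
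$AA^*_{\cK}$ is \Tower-complete for every finite nonempty $A$. $AA^*_{\cS}$ is \Tower-complete if $|A|\ge2$ and elementary if $|A|=1$. If $|A|\ge2$, both lower bounds hold already for formulas without announcement modalities.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor.dec}. By Lemmas~\ref{lem.spec}.2, \ref{lem.sound} and~\ref{lem.complete}, $*$-satisfiability is \Tower-hard in the stated cases. The class \Tower{} is closed under complement.
\end{proof}

\begin{corollary}\label{cor.long}
Let $\cM=\cK$, or let $\cM=\cS$ and $|A|\ge2$.
\begin{enumerate}
\item For each $k\ge1$ there is a formula of size $2^{O(k)}$ and degree $O(k)$ that is $*$-satisfiable on $\cM$, but only after histories with at least $\tower(k)$ announcements. Hence $N(\phi)$ in Theorem~\ref{thm.bounded} cannot be replaced by an elementary function of $\size{\phi}$.
\item If a proof system for $AA^*_{\cM}$ is sound and complete, and its proofs can be checked in elementary time, then the size of a shortest proof of $\phi$ has no elementary bound in $\size{\phi}$.
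\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Lemmas~\ref{lem.spec}.1, \ref{lem.sound} and~\ref{lem.complete}. If item 2 failed, a search through all short proofs would decide a \Tower-hard problem in elementary time.
\end{proof}

\section{Comparison to other work}\label{sec.comparison}

\paragraph*{The infinitary axiomatization}
The closest work is \cite{bdl}. Its semantics differs from that of \cite{bdf} at pairs $(s,\alpha)$ with $s\not\bowtie\alpha$, but its authors show that the validities are the same. Our results for $\cS$ therefore apply to their logic. The rule $(Gen)$ is a finite counterpart of their infinitary rule, which ranges over all sequences of events. Proposition~\ref{prop.generic} removes the quantification over the content of the messages, and Theorem~\ref{thm.bounded} bounds their number. Our systems also cover arbitrary accessibility relations and the single-agent case.

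\paragraph*{Quantifying over announcements}
Always-validity quantifies over announcements, and such quantification makes multi-agent arbitrary public announcement logic undecidable \cite{fd}. An asynchronous logic with a modality that quantifies over histories is given an infinitary axiomatization in \cite{aaa}. In $AA^*$ the quantifier occurs once, outside the formula. This is what allows us to change the model in Proposition~\ref{prop.generic}, and we make no claim about nested quantifiers.

\paragraph*{Knowledge and time}
By Lemma~\ref{lem.down}, a state that is possible at some stage was possible at all earlier stages. This resembles perfect recall. Halpern and Vardi \cite{hv} proved nonelementary lower bounds for temporal logics of several agents with perfect recall, and Section~\ref{sec.complexity} follows their idea of nesting yardsticks through alternating agents. Since $\Laa$ has no operator ``always'' and its atoms never change value, both have to be simulated here by uncertainty about unread messages. Our good labels are related to the trees of bounded depth in \cite{hmv} and to the monadic second-order description of quasimodels in \cite{hwz}. Cuts as a basis for the semantics of asynchronous announcements appear in \cite{kms,bdf}.

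\section{Conclusions and further research}

The always-validities of asynchronous announcement logic are decidable and have a finitary axiomatization, for any finite nonempty set of agents, on all models and on $\cS$ models. Apart from the single-agent $\cS$ case they are \Tower-complete, and a shortest history refuting a formula can have nonelementary length. We have not determined the exact complexity in the remaining case. We also leave open whether $(Gen)$ can be replaced by finitely many axiom schemas and rules with a fixed number of premises. In the cases covered by Corollary~\ref{cor.long}, such a system would still need proofs of nonelementary size.

\section*{Appendix: proof details}

\begin{proof}[Proof of Lemma~\ref{lem.spec}]
We use implications whose antecedents are tests. These are allowed because tests are closed under negation. Bound variables are renamed where necessary.

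\emph{Yardsticks.} Put $H_0=1$ and $H_{k+1}=H_k2^{H_k}$, so that $H_k\ge\tower(k)$. We construct a specification $D_k(y)$ that a trace satisfies iff $y$ holds exactly at its positions $i<H_k$. Given $D_k$ and a variable or negated variable $\lambda$, let
\[ J_k(\lambda)=\exists\{f\}.\big((\first\imp D_k(f))\wedge(f^-\wedge\neg f\imp\lambda)\big). \]
This holds at position $i$ iff position $i+H_k$ does not exist or satisfies $\lambda$.

Let $D_0(y)=\exists\emptyset.(y\eq\first)$. Let $D_{k+1}(y)$ bind the variables $f,h,x,z$ and have as its body the conjunction of the following conditions, where $\oplus$ is exclusive or:
\begin{gather*}
\first\imp D_k(f),\qquad f\imp(\neg x\wedge(h\eq\first)),\\
h\imp J_k(h),\qquad \neg h\imp J_k(\neg h),\qquad z\eq(h\vee(x^-\wedge z^-)),\\
(x\oplus z)\imp J_k(x),\qquad \neg(x\oplus z)\imp J_k(\neg x),\\
y\eq\big(\first\vee(y^-\wedge\neg(h\wedge x^-\wedge z^-))\big).
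\end{gather*}
For each length of the trace, these conditions define $f,h,x,z,y$ by recursion on the position, so they have exactly one solution. In it, $h$ marks the multiples of $H_k$ and so divides the trace into blocks. On block number $j\ge0$ the variable $x$ spells $j$ modulo $2^{H_k}$, least significant bit first, and $z$ is the carry in the addition of $1$. The test $h\wedge x^-\wedge z^-$ signals an overflow. It is first true at position $H_k2^{H_k}$, if that position exists. So $y$ holds exactly at the positions below $H_{k+1}$.

As $D_{k+1}$ contains five copies of $D_k$, nested at most two deep, $D_k$ has size $2^{O(k)}$ and nesting depth $O(k)$. For item 1, take
\[ \exists\{y\}.\big((\first\imp D_k(y))\wedge(\acc\imp\neg y)\big). \]

\emph{Machines.} Fix a problem in \Tower. From an instance $w$ we can compute in elementary time a number $k\ge1$, in unary, and a deterministic one-tape machine with the following properties. Started on the blank tape, it never moves left of its initial cell, halts having visited fewer than $H_k$ cells, and accepts iff $w$ is a positive instance. Its initial state is not accepting.

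Write configurations as words of length $H_k$ over the alphabet $\Delta$ of tape symbols and pairs of a state and a tape symbol. Let the halting configuration repeat forever, and let $\delta_0\delta_1\dots$ be the concatenation of the successive configurations. Write $\#$ for the blank and put $\delta_{-1}=\#$. The usual local transition function $\pi:\Delta^3\to\Delta$ satisfies
\[ \delta_{i+H_k}=\pi(\delta_{i-1},\delta_i,\delta_{i+1})\qquad(i\ge0). \]
This also holds at the boundaries between configurations, because the last cell is never visited and the head never moves left from the first cell.

The specification binds $f$ and variables $x_\delta,y_\delta$ for $\delta\in\Delta$. Let $\mathit{left}_\delta$ be $x_\delta^-$ for $\delta\ne\#$, and let $\mathit{left}_\#$ be $x_\#^-\vee\first$. The body says that exactly one $x_\delta$ and exactly one $y_\delta$ hold, that $\acc$ holds iff $x_\delta$ holds for a symbol $\delta$ with an accepting state, and, for all $\delta,\delta',\delta''\in\Delta$, that
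\begin{gather*}
\first\imp(D_k(f)\wedge x_{\delta_0}),\qquad f\wedge\neg\first\imp x_\#,\qquad y_\delta^-\imp x_\delta,\\
\mathit{left}_\delta\wedge x_{\delta'}\wedge y_{\delta''}\imp J_k(x_{\pi(\delta,\delta',\delta'')}).
\end{gather*}
Thus the variables $y_\delta$ give the symbol at the next position, if there is one. Since $H_k\ge2$, induction on the position shows that in any witness the variables $x_\delta$ spell a prefix of $\delta_0\delta_1\dots$. Conversely, every nonempty prefix yields a witness. So an accepting trace exists iff the machine accepts. It cannot have length one, because the initial state is not accepting. The specification is computable in elementary time, which proves item 2.
\end{proof}

\end{document}
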